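# The Exact Power of Softmax Transformers with Chain of Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformer decoders with a polynomially long chain of thought recognize exactly $\mathsf P$ if their attention is saturated, that is, concentrated on the highest-scoring positions. Real attention is a softmax, and pre-norm keeps its scores bounded. We ask: *what does a chain of thought compute with such attention?* We answer this for every width $d$ and score bound $\beta$, for log-precision transformers whose answers do not depend on how rounding errors fall. One explicit quantity, the capacity $\mu$, controls the answer. A decoder that reads its input on demand for $t$ steps is equivalent to a one-pass algorithm with time $t$ and space $\mu$, up to factors polynomial in $\mu$. For ordinary prompts this gives a dichotomy. Polynomially many steps yield exactly $\mathsf P$ if $\mu=n^{\Omega(1)}$, and otherwise they unconditionally fail on graph connectivity. Transformers with fixed weights fall on the failing side. Yet sharp attention is unnecessary: at width $\log^{1+\delta}t$, attention within a constant factor of uniform simulates $t$ Turing machine steps with $t^{1+o(1)}$ tokens.

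## 1 Introduction

Merrill and Sabharwal (2024) proved that $t$ decoding steps let a log-precision transformer simulate $t$ Turing machine steps, and deduced that polynomially many steps give exactly $\mathsf P$. Later work added a strict hierarchy in $t$ (Le et al., 2026) and efficient simulations of random-access machines (Li et al., 2026). In these constructions the chain of thought supplies both time and memory, since each token performs a step and can be retrieved later. Retrieval is the part that uses saturated attention.

With bounded scores, a softmax head gives each of $i$ tokens weight $\Theta(1/i)$, so it cannot single one out (Hahn, 2020). Several remedies are known. One can enlarge the scores or use rounding to make attention effectively hard (Li et al., 2024; Yang et al., 2024; Brösamle and Eckstein, 2026). One can also simulate counter machines, which proves Turing completeness without a polynomial time bound (Jiang et al., 2025). These are sufficient conditions. The lower bounds of Amiri et al. (2025) concern hard attention, and those of Chen et al. (2024) concern decoders without intermediate steps.

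We give a condition that is both necessary and sufficient, and we identify the computational power on each side of it. Three regimes illustrate the result.

1. **Fixed Weights.** A fixed pre-norm transformer has polylogarithmic memory, whatever its depth. Under the log-precision convention, graph connectivity needs $2^{n^{\Omega(1)}}$ steps, and exponentially many steps give exactly $\mathsf{PSPACE}$.
2. **Logarithmic Width.** Polynomially many steps give $\mathsf P$ if and only if the scores may reach $\Omega(\log n)$. This is the scaling proposed by Chiang and Cholak (2022).
3. **Larger Width.** With constant scores, polynomially many steps give $\mathsf P$ if and only if the width is $\log^{1+\Omega(1)}n$.

| Width | Score bound | Capacity | Polynomially many steps |
|---|---|---|---|
| $O(1)$ | $\operatorname{polylog} n$ | $\operatorname{polylog} n$ | cannot decide connectivity |
| $\log n$ | $o(\log n)$ | $n^{o(1)}$ | cannot decide connectivity |
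| $O(1)$ | $n^{\delta}$ | $n^{\Omega(1)}$ | exactly $\mathsf P$ |
| $\log n$ | $\Omega(\log n)$ | $n^{\Omega(1)}$ | exactly $\mathsf P$ |
| $\log^{1+\delta}n$ | $O(1)$ | $n^{\Omega(1)}$ | exactly $\mathsf P$ |

*Table 1: Instances of the dichotomy, for any constant $\delta>0$. No complexity conjecture is assumed.*

### 1.1 Main Results: Power of Softmax Decoders

Fix a budget $t=t(n)\ge\max(n,2)$, a width $d=d(n)$ and a score bound $\beta=\beta(n)$. Define
$$
\ell=\lceil\log_2t\rceil,\qquad \lambda=\log_2(2+\ell/\beta),\qquad r=\beta+\lceil\ell/\lambda\rceil,\qquad \mu=\min\Big\{t,\binom{d+r}{d}\Big\}.
$$
We call $\mu$ the **capacity**. Let $\mathsf{Soft}(t,d,\beta)$ contain the languages decided by softmax decoders of width $O(d)$ with scores $O(\beta)$ in $t\mu^{O(1)}$ steps, when the input is the prompt. Let $\mathsf{Soft}^?(t,d,\beta)$ be the same class when the decoder requests input symbols one at a time during its reasoning. Let $\mathsf{Stream}(t,\mu)$ be one-pass time $t\mu^{O(1)}$ and space $\mu^{O(1)}$. We prove
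$$
\mathsf{Soft}(t,d,\beta)\ \subseteq\ \mathsf{Soft}^?(t,d,\beta)\ =\ \mathsf{Stream}(t,\mu), \tag{1}
$$
and all three classes coincide if $\mu\ge n^{\Omega(1)}$. For fixed weights, the equality matches steps to time up to polylogarithmic factors, at every budget.

**Capabilities of Softmax Decoders.** Our constructions have two layers, one head and standard pre-norm. Their building block is a system of **dual keys** (Section 3.1). To store a bit, the decoder repeats it over several tokens with signed values. The contributions of these tokens cancel at every memory address except one, so a diffuse attention head can read the bit back. The cancellation comes from classical interpolation. The use of positional encodings as an instruction stream is due to Li et al. (2024).

**Limitations of Softmax Decoders.** Conversely, the context affects future tokens only through $\mu^{O(1)}$ moments of its keys. The technique in this direction is known. Taylor expansion of the kernel underlies the fast Gauss transform (Greengard and Strain, 1991) and fast attention (Alman and Song, 2023). Katharopoulos et al. (2020) turned factored kernels into recurrent networks. Wen et al. (2024) showed that a chain of thought does not overcome a recurrent network's memory limit. Our contribution is that decoders attain the resulting bound, up to a polynomial, in every regime.

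**Scope.** We fall short of an exact characterization for saturated attention at each budget, and we do not narrow the gap between time $t$ and time $t^2$ there. When $\mu=n^{o(1)}$, we obtain only an inclusion for ordinary prompts. Our upper bounds exclude constructions that rely on a particular rounding rule. Our constructions use positional encodings that depend on $n$, though never on the input.

## 2 Preliminaries

Inputs are strings over $\{-1,+1\}$. We assume that $t,d,\beta$ are positive integers with $d,\beta\le t$, computable from $n$ in time $\ell^{O(1)}$. An object is *efficient* if it can be computed from $n$ and its indices in time $(d\beta\ell)^{O(1)}$. For real numbers, this means computed to within $t^{-c}$ for each fixed $c$. Appendix A proves elementary estimates (E1)–(E4), including $d\beta\ell\le\mu^{O(1)}$.

### 2.1 Transformers

Let $\mathrm{LN}(x)=(x-\bar x)/\|x-\bar x\|$, where $\bar x$ is the mean of the coordinates. Set $\mathrm{LN}(x)=0$ for constant $x$.

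**Definition 1 (Softmax decoder).** The residual vector at position $i$ starts as a token embedding plus a positional encoding $p_i$. Each layer adds to it the output of a causal attention sublayer and then that of a ReLU feedforward sublayer. A sublayer reads $\mathrm{LN}$ of the residual vector (*standard pre-norm*) or of a linear image of it (*projected pre-norm*).

A head maps this normalized vector affinely to a query $q_i$, a key $k_i$ and a value $v_i$, with queries and keys in the unit ball. It returns
$$
\frac{\sum_{j\le i}\exp(\hat\beta\langle q_i,k_j\rangle)\,v_j}{\sum_{j\le i}\exp(\hat\beta\langle q_i,k_j\rangle)},
$$
where $\hat\beta$ is the *scale*. Head outputs are combined linearly. The logits are a linear function of the last residual vector, and the next token maximizes them.

Every pre-norm head has this form after rescaling. In particular, fixed weights give a constant scale.

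We consider families with one decoder and one context length $N$ for each $n$. The vocabulary and the numbers of layers and heads are constant. All dimensions are $O(d)$, the scale is $O(\beta)$, and $N\le t\mu^{O(1)}$. The weights are rationals of bit length $O(\ell)$, and $\|p_i\|\le t^{O(1)}$. The weights, $N$ and the $p_i$ are efficient.

**Precision.** Log precision corresponds to inverse-polynomial errors. We require the answer to survive them.

**Definition 2 (Stability).** An *$\varepsilon$-execution* may change each coordinate of the residual vector by at most $\varepsilon$ after the embedding and after each sublayer. It may break ties arbitrarily. A family *stably decides* a language if, for some constant $c$, the last token of every $t^{-c}$-execution is the correct answer.

**Input.** A *prompted* decoder receives the input as its first $n$ tokens. An *on-demand* decoder starts from the token $+1$. Whenever it emits the symbol "?", that symbol is replaced by the next unread input symbol, or by $-1$ if none remains. The classes $\mathsf{Soft}$ and $\mathsf{Soft}^?$ contain the languages stably decided in these two ways.

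### 2.2 Models of Computation

**Streaming Algorithms.** $\mathsf{Stream}(t,\mu)$ refers to multitape Turing machines that are given $n$ in binary and read the input once, from left to right. If $\mu\ge n^{\Omega(1)}$, the machine can store its input, so the one-pass restriction has no effect.

**Register Programs.** A register program has registers holding $\pm1$, initially $-1$, and an efficient list of instructions of two kinds:

- $Z\leftarrow\mathrm{NAND}(X,Y)$, where $+1$ means true.
- $Z\leftarrow\mathrm{ASK}(X)$, which stores the next input symbol if $X=+1$ and one remains, and otherwise stores $-1$.

The register $Z$ differs from the operands. A *prompted* program uses no ASK and starts with the input in its first $n$ registers.

A machine with time $T$ and space $S\ge\log n$ has a program with $O(S)$ registers and $O(ST)$ instructions, obtained by recomputing its configuration at every step. The prompted version needs $S\ge n$.

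For $T\ge n$ there is also a prompted program with $O(T\log T)$ instructions and registers. Indeed, a time-$T$ machine has an oblivious two-tape simulation in time $O(T\log T)$ whose head positions are computable in time $\operatorname{polylog}T$ (Pippenger and Fischer, 1979; Fortnow et al., 2005; stated as Theorem 3.2 in Williams, 2025).

## 3 Lower Bounds for Softmax Decoders

We first build an addressable memory from diffuse attention. We use it to run register programs, and then to recover a prompt that was not written in the memory's format.

### 3.1 Introducing Dual Keys

**Definition 3 (Dual keys).** Let $U$ be a finite subset of the unit ball of $\mathbb R^D$, let $\theta$ be a positive integer, and put
$$
K(u,v)=\exp\big(\theta(\langle u,v\rangle-1)\big)\in(0,1].
$$
A *dual key system* of *cost* $\Lambda$ and *norm* $A\ge1$ consists of a set $B\subseteq U$ of *cells* and functions $c_b:U\to\mathbb R$ such that
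$$
\sum_{v\in U}c_b(v)K(a,v)=\mathbb 1[a=b]\qquad(a,b\in B). \tag{2}
$$
We require that each $c_b$ is supported on $\Lambda$ listed points, that $\sum_v|c_b(v)|\le A$, and that $K(v,v)\ge1/A$ on $U$.

**Lemma 1.** *For every constant $C$ there is an efficient dual key system with*
$$
D=O(d),\qquad\theta=O(\beta),\qquad|B|\ge\mu^C,\qquad\Lambda\le\mu^{O(1)},\qquad A\le t^{O(1)}.
$$
*If $\beta=1$ and $d\ge\ell^{1+\delta}$ for a constant $\delta>0$, then $\mu\ge t^{\Omega(1)}$ and $\Lambda=t^{o(1)}$.*

The proof is in Appendix B. To operate the system, we prescribe what happens at each position.

**Definition 4 (Schedule).** A *schedule* assigns to each position $i\le N$ a query $q_i\in U$, a key $k_i\in U$, a mode, and weights $w_i^0(y),w_i^1(y)$ for $y=\pm1$, of magnitude $t^{O(1)}$. Given tokens $y_1,y_2,\dots$, its two *channels* are
$$
F_i^c(u)=\sum_{j\le i}w_j^c(y_j)K(u,k_j)\qquad(c=0,1).
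$$
A decoder *follows* the schedule with tolerance $\sigma$ if its output at position $i$ obeys the mode:

- In *copy* mode, the output is $y_i$.
- In *test $c$* mode, it is $+1$ if $F_i^c(q_i)\ge\sigma$, it is $-1$ if $F_i^c(q_i)\le-\sigma$, and it is either of these otherwise.
- In *ask* mode, it is as in *test 1*, with "?" in place of $+1$.

**Lemma 2.** *Consider an efficient schedule with $D=O(d)$ and $\theta=O(\beta)$, and let $\sigma\ge t^{-O(1)}$. Some two-layer, one-head decoder with standard pre-norm follows it in every $t^{-c}$-execution, for a constant $c$. The decoder has width $O(D)$, key dimension $D$ and scale $16\theta$. Its weights depend only on $D$ and $\theta$.*

The proof is in Appendix C. We call $F^1(b)$ the *content* of cell $b$ and use two routines. Unspecified weights are zero.

- **Read $b$.** Use one position in *test 1* mode with query $b$.
- **Add $f(y)$ to $b$.** Use $\Lambda$ positions in *copy* mode. For each listed point $v$ of $c_b$, one of them has key $v$ and channel-1 weight $f(y)c_b(v)$.

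During an addition, the current token $y$ stays the same. By (2), the content of $b$ changes by exactly $f(y)$, and no other content changes. The channels are exact quantities determined by the tokens, so rounding errors do not accumulate in them.

### 3.2 Simulating Streaming Algorithms

**Theorem 1.** $\mathsf{Stream}(t,\mu)\subseteq\mathsf{Soft}^?(t,d,\beta)$.

*Proof.* Take a register program with $S\le\mu^{O(1)}$ registers and $T\le t\mu^{O(1)}$ instructions. Lemma 1 supplies a cell for each register and one scratch cell. Choose $\sigma\le1/8$.

Between instructions, we maintain two conditions. Each register's cell is within $1/4$ of the register's value, and the scratch cell is $0$. Reading a register's cell therefore returns its value. To begin, add $-1$ to each register's cell.

Execute $Z\leftarrow\mathrm{NAND}(X,Y)$ as follows, where $y$ always denotes the token just read.

1. Read $X$ and add $1/2-y$ to the scratch cell. Do the same for $Y$. The scratch cell now holds $1-X-Y\in\{-1,1,3\}$, whose sign is $\mathrm{NAND}(X,Y)$.
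2. Read $Z$ and add $-y$ to $Z$, leaving its content within $1/4$ of zero.
3. Read the scratch cell and add $y$ to $Z$.
4. Repeat step 1 with the opposite signs, which restores the scratch cell.

For $Z\leftarrow\mathrm{ASK}(X)$, perform step 2, use one position in *ask* mode with query $X$, and add the resulting token to $Z$.

Both procedures preserve the two conditions. Finally, read the output register. The schedule has $O((S+T)\Lambda)\le t\mu^{O(1)}$ positions. It is efficient because it consists of nested loops of fixed lengths. Lemma 2 completes the proof. ∎

### 3.3 Simulating Turing Machines

A prompt symbol occupies only one position, so it cannot be written with a dual key. We instead apply (2) when reading. The decoder measures the mixed signal digit by digit at several queries and combines the measurements.

**Theorem 2.** *A prompted register program with $S$ registers, $n\le S\le\mu^{O(1)}$, and $T\le t\mu^{O(1)}$ instructions can be stably simulated by a prompted decoder in*
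$$
O\big(n\Lambda^2\ell+(S+T)\Lambda\big)
$$
*steps. In particular, $\mathsf{Stream}(t,\mu)\subseteq\mathsf{Soft}(t,d,\beta)$ if $\mu\ge n^{\Omega(1)}$.*

*Proof.* Let $b_1,\dots,b_n$ be the cells of the input registers. Give prompt position $j$ the key $b_j$ and the channel-0 weight $y$. After the prompt $x$, channel 0 equals
$$
G(u)=\sum_{j=1}^nx_jK(u,b_j),\qquad|G(u)|\le n.
$$
Since $K$ is symmetric, (2) gives
$$
x_j=\sum_vc_{b_j}(v)G(v). \tag{3}
$$
Set $\sigma=1/(8A)$, and choose $p=O(\ell)$ with $n2^{-p}\le1/(8A)$. Reserve $p$ further cells $\tau_1,\dots,\tau_p$. For each $j$ and each listed point $v$ of $c_{b_j}$, perform two phases.

*Measurement.* For $i=1,\dots,p$, test channel 0 at query $v$ and call the result $s_i$. While copying this token, do the following.

1. Use one position with key $v$ and channel-0 weight $-s_in2^{-i}/K(v,v)$. This lowers $F^0(v)$ by $s_in2^{-i}$.
2. Add $s_in2^{-i}c_{b_j}(v)$ to $b_j$.
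3. Add $s_i$ to $\tau_i$.

After round $i$, the value $F^0(v)$ is $R_i=G(v)-\sum_{h\le i}s_hn2^{-h}$. We claim that $|R_i|\le n2^{-i}+\sigma$. This holds for $i=0$. For $i\ge1$, the test guarantees $s_iR_{i-1}>-\sigma$, so induction gives
$$
-\sigma-n2^{-i}<s_iR_{i-1}-n2^{-i}=s_iR_i\le n2^{-i}+\sigma.
$$

*Restoration.* For each $i$, read $\tau_i$ to recover $s_i$. Cancel step 1 using the opposite weight, and add $-s_i$ to $\tau_i$. Channel 0 is again exactly $G$, and every $\tau_i$ is zero.

By (3), after all $v$ have been processed, the content of $b_j$ differs from $x_j$ by at most $A(n2^{-p}+\sigma)\le1/4$. Loading the whole prompt takes $O(n\Lambda^2\ell)$ positions. Initialize the other registers and continue as in Theorem 1. ∎

The oblivious program of Section 2.2 and the last clause of Lemma 1 give a nearly linear simulation.

**Corollary 2.1.** *For every $\delta>0$, every language in $\mathsf{TIME}(t)$ is stably decided in $t^{1+o(1)}$ steps by a prompted two-layer decoder of width $O(\log^{1+\delta}t)$ and constant scale.*

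Every attention weight of this decoder at position $i$ is $\Theta(1/i)$.

## 4 Upper Bounds for Softmax Decoders

We now show that no other construction, at any constant depth, obtains superpolynomially more memory than dual keys do.

**Theorem 3.** *Both $\mathsf{Soft}(t,d,\beta)$ and $\mathsf{Soft}^?(t,d,\beta)$ are contained in $\mathsf{Stream}(t,\mu)$.*

*Proof.* Let $\varepsilon=t^{-O(1)}$ be the tolerance of the decoder. It suffices to compute one $\varepsilon$-execution. We proceed position by position and keep residual vectors as $O(\ell)$-bit dyadic rationals. Embeddings, normalizations and feedforward sublayers can then be approximated in time $\mu^{O(1)}$. It remains to approximate a head.

Let $C$ be a large constant. Round the queries, keys and values to $O(\ell)$ bits, obtaining $\tilde q_i,\tilde k_j,\tilde v_j$, so that scores and values change by at most $t^{-C}$.

Let $P$ be the Taylor polynomial of $e^x$ of degree $R=cr$, for a large constant integer $c$. For $|x|\le2\hat\beta$, Taylor's theorem and (E3) give
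$$
\left|\frac{P(x)}{e^x}-1\right|\le e^{4\hat\beta}\Big(\frac{2e\hat\beta}{R}\Big)^{R}\le e^{4\hat\beta}\Big(\frac{\beta}{2r}\Big)^{cr}\le e^{4\hat\beta}\,2^{-c(\beta+\ell)/2}\le t^{-C}.
$$
Changing all weights by a relative error $\eta\le1/2$ moves a weighted average by at most $4\eta\max_j\|v_j\|$. The values and output matrices have norm $t^{O(1)}$. Thus, for large $C$, the weights $P(\hat\beta\langle\tilde q_i,\tilde k_j\rangle)$ give the sublayer's output to within $\varepsilon/2$, which leaves room to round it.

If $\binom{d+r}{d}>t$, then $\mu=t$. In that case, store all keys and values and evaluate these weights directly.

Otherwise, maintain for each head the moments
$$
S_\alpha=\sum_{j\le i}\tilde k_j^{\,\alpha}\,(\tilde v_j,1),\qquad|\alpha|\le R,
$$
where $\alpha$ is a multi-index. By the multinomial theorem, the required numerator and denominator are the components of
$$
\sum_{j\le i}P(\hat\beta\langle\tilde q_i,\tilde k_j\rangle)(\tilde v_j,1)=\sum_{|\alpha|\le R}\frac{\hat\beta^{|\alpha|}\tilde q_i^{\,\alpha}}{\alpha!}S_\alpha. \tag{4}
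$$
By (E1), there are $\mu^{O(1)}$ moments. They can be updated, and (4) evaluated, in exact arithmetic on $\mu^{O(1)}$-bit numbers.

In either case, each position takes $\mu^{O(1)}$ time, the stored state has $\mu^{O(1)}$ bits, and input symbols are consumed in order. ∎

Theorems 1–3 prove (1). They also determine when a polynomial chain of thought captures $\mathsf P$.

**Corollary 3.1 (Dichotomy).** *Let $\mu$ be the capacity at budget $\max(n,2)$. If $\mu\ge n^{\Omega(1)}$, then $\bigcup_k\mathsf{Soft}(n^k,d,\beta)=\mathsf P$. Otherwise this union does not contain graph connectivity.*

*Proof.* Replacing $t$ by $t^k$ multiplies $r$ by at most $k$. By (E1), it increases the capacity at most polynomially. The first claim now follows from Theorems 2 and 3.

For the second, let an instance consist of an edge list followed by two vertices. Given $z\in\{0,1\}^m$, list the edge $(0,i)$ if $z_i=1$ and the loop $(i,i)$ otherwise. Then $0$ is connected to $i$ exactly when $z_i=1$. A one-pass algorithm must therefore reach different states for different $z$, so it needs $m=\Omega(n/\log n)$ bits. Padding gives this bound at every large length $n$, and Theorem 3 forces $\mu\ge n^{\Omega(1)}$. ∎

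**Corollary 3.2 (Fixed weights).** *With $d=\beta=1$, connectivity requires budget $2^{n^{\Omega(1)}}$. For every $\delta>0$, budget $2^{n^\delta}$ suffices for all of $\mathsf P$. Moreover,*
$$
\bigcup_k\mathsf{Soft}(2^{n^k},1,1)=\mathsf{PSPACE}.
$$

*Proof.* Here $\mu=(\log t)^{\Theta(1)}$. Apply the preceding space lower bound and Theorems 2 and 3. In this regime, Appendix B gives $\theta=1$ and bounded $D$, so the weights in Lemma 2 can be independent of $n$. ∎

**Remark (Sampling).** The connectivity lower bounds need no stability assumption in another common setting. Suppose that arithmetic is exact, $\mathrm{LN}$ has a positive constant under its square root, and tokens are sampled from the softmax of the logits.

Every sublayer is then $t^{O(1)}$-Lipschitz. On the same prefix, the simulation above produces logits within $t^{O(1)}\varepsilon$ of the true ones. For a sufficiently small $\varepsilon=t^{-O(1)}$, the two sampled sequences can thus be coupled to agree with probability $0.99$. Recovering $z_i$ takes $\Omega(m)$ bits of one-way communication even with bounded error (Kremer et al., 1999), so the same lower bounds follow.

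For fixed weights, we can also determine the exponent hidden in $\mu^{O(1)}$.

**Theorem 4.** *Let $d=\beta=1$, and restrict queries and keys to a fixed dimension $h\ge1$. Such prompted decoders can stably decide palindromes if and only if $\ell r^h=\Omega(n)$. Equivalently,*
$$
\log t=\Omega\big((n\log^hn)^{1/(h+1)}\big).
$$

*Proof.* The two conditions are equivalent because $r=\Theta(\ell/\log\ell)$.

*Necessity.* In the proof of Theorem 3, round each summand of $S_\alpha$ to accuracy $t^{-C}$. The coefficients in (4) have total magnitude at most $e^{2\hat\beta h}=O(1)$. At position $i$, the added error is therefore $O(it^{-C})$, while the denominator is $\Omega(i)$. For large $C$, we still obtain an $\varepsilon$-execution. It carries only $O(\ell r^h)$ bits between positions. Distinct first halves of palindromes must leave distinct states, so $\ell r^h=\Omega(n)$.

*Sufficiency.* Use the interpolation system of Appendix B with $g=h$, $s=1$ and $\rho=r$. It has $r^h$ cells, $|U|=\Lambda=(r+1)^h$, and norm $A=t^{O(1)}$.

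Assign to each $j\le n/2$ a distinct pair $(b,e)$, where $b$ is a cell and $0\le e\le O(\ell)$. Positions $j$ and $n+1-j$ receive key $b$ and channel-0 weights $2^ey$ and $-2^ey$, respectively. After the prompt, channel 0 equals $G=\sum_bX_bK(\cdot,b)$, where the $X_b$ are integers. They all vanish exactly when the prompt is a palindrome. Since $X_b=\sum_vc_b(v)G(v)$, a non-palindrome has $|G(v)|\ge1/A$ for some $v\in U$.

Set $\sigma=1/(4A)$ and add $1$ to a fixed cell. For each $v\in U$ and each $s=\pm1$, do the following:

1. Shift $F^0(v)$ by $-s/(2A)$, using one position with key $v$.
2. Test channel 0 at $v$, obtaining $y$.
3. Add $-(1+sy)$ to the fixed cell, and undo the shift.

For a palindrome, every addition is $0$. For a non-palindrome, none is positive and at least one is $-2$. Reading the fixed cell gives the answer. ∎

This last construction uses only $n+\ell^{O(1)}$ tokens. It needs the large budget solely for its precision. The exponential lower bounds thus say that, with fixed weights, more tokens help only insofar as they come with more precision.

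## 5 Conclusion

For stable softmax decoders, the length of a chain of thought and the memory it provides are separate resources. Length supplies time. Width, attention scale and precision jointly determine memory through the capacity $\mu$, and constant depth does not change it. A polynomial chain of thought captures $\mathsf P$ exactly when $\mu$ is polynomial. This fails for fixed weights, but it can hold with attention that is close to uniform.

Two questions remain within this model. One is to characterize prompted decoders exactly when $\mu=n^{o(1)}$. The other is whether dual keys can be operated efficiently without positional encodings. Our constructions also rely on delicate cancellations, and we make no claim that training finds them.

## A Estimates for the Capacity

**(E1)** For positive integers $a\le b$,
$$
(1+b/a)^a\le\binom{a+b}{a}\le\big(e(1+b/a)\big)^a\le(1+b/a)^{3a}.
$$
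Consequently, $\binom{cd+cr}{cd}\le\binom{d+r}{d}^{3c}$ for every positive integer $c$.

**(E2)** *We have $d,\beta,\ell,r\le\mu^{O(1)}$.* Indeed, $\mu\ge\min(t,d+r)$, so $\mu\ge\max(2,d,\beta)$. Also, $r\ge\ell/\log_2(2+\ell)$ and $t\ge\ell$, which give $\ell=O(\mu^2)$. Finally, $r\le\beta+\ell$.

**(E3)** *We have $r\lambda\ge\beta+\ell$ and $2r/\beta\ge2^{\lambda/2}$.* The first inequality follows from $\lambda\ge1$. For the second, put $x=\ell/\beta$ and use $\lambda\le2\sqrt{2+x}$:
$$
2r/\beta\ge2+2x/\lambda\ge2+x/\sqrt{2+x}\ge\sqrt{2+x}.
$$

**(E4)** *If $\beta\le\ell$, then $\log_2(r/\beta)\le\lambda$ and $r\lambda\le5\ell$.* The first inequality follows from $r\le\beta+\ell$. For the second, $\log_2(2+x)\le2x$ when $x\ge1$, so $\lambda\le\beta\lambda\le2\ell$. Hence $r\lambda\le\beta\lambda+\ell+\lambda\le5\ell$.

## B Constructing Dual Keys

We prove Lemma 1, taking $C$ to be an integer. In both cases below, a vector is a concatenation of $g$ blocks. The kernel factors over blocks, so we can construct coefficients for one block and multiply them.

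### B.1 Small Scores: $\beta\le\ell$

Let $g,s,\rho$ be positive integers, and set $\theta=\beta$. The allowed blocks are
$$
u_{j,i}=\frac{i}{\rho\sqrt g}\,e_j\in\mathbb R^s,\qquad1\le j\le s,\quad0\le i\le\rho.
$$
The cells are the concatenations in which every block is nonzero. There are $(s\rho)^g$ of them.

Put $\gamma=\beta/(g\rho^2)$ and $z=e^\gamma$. Then
$$
\exp(\beta\langle u_{j',i'},u_{j,\kappa}\rangle)=z^{\kappa i'\mathbb 1[j=j']}.
$$
For $1\le i\le\rho$, define
$$
P_i(X)=\prod_{\substack{0\le m\le\rho\\m\ne i}}\frac{X-z^m}{z^i-z^m}=\sum_{\kappa=0}^{\rho}p_{i,\kappa}X^\kappa.
$$
For the block $u_{j,i}$, put coefficient $p_{i,\kappa}$ on $u_{j,\kappa}$. The resulting sum at query $u_{j',i'}$ is
$$
P_i\big(z^{i'\mathbb 1[j=j']}\big)=\mathbb 1[j=j'\text{ and }i=i'].
$$
Multiplying these coefficients over the blocks, and by $e^\beta$, gives (2) with $\Lambda=(\rho+1)^g$.

To bound the norm, use $|z^i-z^m|\ge\gamma|i-m|$ and $i!(\rho-i)!\ge(\rho/2e)^\rho$. These give
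$$
\sum_\kappa|p_{i,\kappa}|\le\frac{(2z^\rho)^\rho}{\gamma^\rho\,i!(\rho-i)!}\le e^{\beta/g}\Big(\frac{4eg\rho}{\beta}\Big)^\rho.
$$
Therefore
$$
\sum_v|c_b(v)|\le e^{2\beta}(4eg\rho/\beta)^{g\rho}.
$$
Whenever $g\rho=O(r)$, this is $t^{O(1)}$ by (E4). Also, $K(v,v)\ge e^{-\beta}\ge t^{-O(1)}$. The displayed formulas make the coefficients efficient.

It remains to choose the parameters. Let
$$
a=\min(d,r),\qquad s=\lceil d/a\rceil,\qquad\rho=2\lceil r/a\rceil,
$$
and let $g$ be least such that $(s\rho)^g\ge\mu^C$. Since $s\rho\ge1+\max(d,r)/a$, (E1) gives $g\le3Ca$. Thus $D=gs\le6Cd$ and $g\rho\le12Cr$. By minimality of $g$ and (E2),
$$
\Lambda\le(s\rho)^{2g}\le(s\rho\,\mu^C)^2\le\mu^{O(1)}.
$$

Suppose now that $\beta=1$ and $d\ge\ell^{1+\delta}$. For large $t$, we have $a=r=\Theta(\ell/\log\ell)$, $\rho=2$ and $d/r\ge\ell^\delta$. Hence $\mu\ge\min(t,\ell^{\delta r})=t^{\Omega(1)}$. Also, $g=O(\ell/\log\ell)$, so $\Lambda=3^g=t^{o(1)}$.

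### B.2 Large Scores: $\beta>\ell$

Let $a=\min(d,\ell)$ and $\rho=\lceil\sqrt{1+\beta/a}\,\rceil\ge2$. Let $g$ be least such that $\rho^g\ge\mu^C$.

We claim that $g=O(a)$. If $a=\ell$, this follows from $\mu\le2^\ell$. If $a=d$, then $d\le r\le2\beta$, and (E1) gives $\mu\le(1+\beta/d)^{6d}\le\rho^{12d}$.

Use the blocks
$$
g^{-1/2}\big(\cos(j/\rho),\sin(j/\rho)\big),\qquad1\le j\le\rho.
$$
Let every concatenation be a cell, and set $\theta=8g\rho^2=O(\beta)$. All vectors have unit norm, so $K(v,v)=1$. The kernel is $M^{\otimes g}$, where
$$
M_{jj'}=\exp\big(-8\rho^2(1-\cos((j-j')/\rho))\big)\le e^{-2(j-j')^2}.
$$
Here we used $1-\cos x\ge x^2/4$ for $|x|\le1$.

The diagonal of $M$ is $1$, and its off-diagonal row sums are below $1/2$. The Neumann series therefore computes $M^{-1}$ efficiently and bounds its absolute row sums by $2$. Take $c_b$ to be row $b$ of $(M^{-1})^{\otimes g}$. This gives (2), with
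$$
D=2g=O(d),\qquad A\le2^g\le t^{O(1)},\qquad\Lambda=\rho^g\le\rho\mu^C\le\mu^{O(1)}.
$$
This completes the proof of Lemma 1. ∎

## C Implementing a Schedule

We prove Lemma 2. Let $W\le t^{O(1)}$ bound the schedule's weights, and let $\eta\le1/2$ be a small number chosen below.

**Embedding.** The residual vector has the form $(z,-z)$, so its mean is zero. The token embedding supplies one coordinate $y$ of $z$. The positional encoding supplies:

- a constant $1$, the query $q_i$ and the key $k_i$;
- the four numbers $\omega^c_{\pm}=\eta w_i^c(\pm1)/W$;
- one-hot mode flags $f_{\rm copy},f_0,f_1,f_{\rm ask}$;
- a padding coordinate that makes $\|z\|^2=8$.

The padding exists because the other squared coordinates sum to at most $6$. A constant number of further coordinates start at zero. Layer-norm initially divides the residual vector by exactly $4$.

**Gating.** For $f\in\{0,1\}$ and $|x|\le1$, two ReLUs compute the product
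$$
fx=\mathrm{ReLU}(x+f-1)-\mathrm{ReLU}(-x+f-1).
$$
We take the $1$ from the constant coordinate, so our feedforward networks are positively homogeneous.

**First Layer.** Attention contributes zero. The feedforward network writes
$$
\tfrac{1+y}{2}\,\omega^c_++\tfrac{1-y}{2}\,\omega^c_-=\eta w_i^c(y)/W\qquad(c=0,1).
$$
The residual norm becomes $4(1+O(\eta^2))$.

**Second Layer.** The head selects the normalized query and key coordinates and uses scale $16\theta$. Its scores are $\theta\langle q_i,k_j\rangle+O(\theta\eta^2)$. Its values are four times the normalized versions of the two coordinates just written. If $\theta\eta^2\le1$, its outputs are
$$
o^c=\frac{\eta}{W}\cdot\frac{F_i^c(q_i)}{Z_i}+O(\theta\eta^3),\qquad0<Z_i=\sum_{j\le i}K(q_i,k_j)\le N.
$$
Choose $\eta=t^{-O(1)}$ so that the error term is at most $\eta\sigma/(2WN)$. Whenever $|F_i^c(q_i)|\ge\sigma$, the output $o^c$ then has the same sign and magnitude at least $\eta\sigma/(2WN)$. Also, $|o^c|\le\eta$ always holds.

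The last feedforward network writes the following logits, up to a common factor $1+O(\eta^2)$:
$$
e_{-1}=0,\qquad e_{+1}=f_{\rm copy}\,y+f_0o^0+f_1o^1-f_{\rm ask},\qquad e_{?}=f_{\rm ask}\,o^1+f_{\rm ask}-1.
$$
In each mode, every token forbidden by Definition 4 loses by a margin of at least $t^{-O(1)}$.

**Stability.** Every vector passed to layer-norm has norm at least $4$. Near these vectors, each of the four sublayers is $t^{O(1)}$-Lipschitz in the maximum norm over positions. On a given token sequence, an $\varepsilon$-execution therefore changes the logits by at most $t^{O(1)}\varepsilon$. For $\varepsilon=t^{-c}$ with $c$ large, this is less than half the margin, so every such execution follows the schedule. ∎
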